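# How Nearly Similar Can a Test for Mediation Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close to similar a mediation test with a monotone boundary can be. Van Garderen and van Giersbergen proved that an exactly similar boundary exists only when $1/\alpha$ is an integer, and that it is then unique. We quantify both statements. Let $\rho>0$ be the distance from $1/\alpha$ to the nearest integer and let $\Lambda=(\alpha^3\rho)^{-1/2}$. For $\alpha\le0.1$, the smallest possible uniform shortfall of the null rejection probability below $\alpha$ is $e^{-\Lambda}$, up to powers of $\log\Lambda$ in the exponent. The best earlier general bound was of order $\alpha^2\rho$. The rate is attained by a test of size $\alpha$ that dominates the likelihood ratio test. When $1/\alpha$ is an integer, uniqueness is only logarithmically stable: an $\epsilon$-similar boundary can lie at distance $\{\log(1/\epsilon)\}^{-1+o(1)}$ from the exact one, and no farther.

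## 1 Introduction

This paper finds the rate of the unavoidable departure from similarity of mediation tests with a monotone boundary. In the model of Baron and Kenny (1986),
$$Y=\theta_0X+\theta_2M+u,\qquad M=\theta_1X+v,$$
absence of mediation means $H_0:\theta_1\theta_2=0$. The test of Sobel (1982) and the likelihood ratio (LR) test reject far too rarely when both coefficients are small. A similar test, whose null rejection probability (NRP) is constant, does not have this defect.

Van Garderen and van Giersbergen (2021) study tests that reject when the smaller absolute $t$-statistic exceeds a weakly increasing function of the larger one. Their main theorem says that this class contains a similar test of level $\alpha$ exactly when $1/\alpha$ is an integer, and then only one. That test was also obtained by Miles and Chambaz (2021, Theorems 1 and 2) and by Hillier, van Garderen and van Giersbergen (2024). Related regions go back to Lehmann (1952), Nomakuchi and Sakata (1987) and Berger (1989).

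Much less is known at other levels. Van Garderen and van Giersbergen define near similarity by $\alpha-\epsilon\le\mathrm{NRP}\le\alpha$ and remark that the least feasible $\epsilon$ is positive when no similar test exists, but they do not estimate it. Miles and Chambaz (2021, Theorem 4) give a monotone boundary with
$$\epsilon=\alpha^2\rho(1-\rho),\qquad \rho=\operatorname{dist}(1/\alpha,\mathbb Z).\tag{1}$$
To our knowledge this is the best bound proved for general $\alpha$, and no quantitative lower bound is known. The numerically tuned tests of van Garderen and van Giersbergen (2021) and Hillier et al. (2024) come with no rate.

There are two contributions. Theorem 2 replaces (1) by an exponentially small bound and proves a matching lower bound. Theorem 3 gives the corresponding quantitative form of uniqueness.

Two ideas in the proofs are borrowed. Moment matching and polynomial approximation are standard for Gaussian mixtures; see Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and, for monotone functions, Rigollet and Weed (2019). Comparison with touching parabolas comes from the theory of viscosity solutions (Crandall, Ishii and Lions, 1992). The new difficulty is that the NRP depends on both the boundary and its inverse, so the moment problem is nonlinear.

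Section 2 states the main theorem. Section 3 describes the construction and Section 4 the lower bound and the stability result. The longer proofs are in the appendices.

## 2 Theory

### 2.1 Critical Regions

We use the Gaussian limit experiment and the class of tests of van Garderen and van Giersbergen (2021).

**Assumption 1.** $T=(T_1,T_2)'\sim N((\mu_1,\mu_2)',I_2)$, and the null hypothesis is $\mu_1\mu_2=0$.

**Definition 1.** Let $\mathbb D$ be the set of weakly increasing càdlàg functions $g$ on $[0,\infty)$ with $0\le g(t)\le t$. Put
$$CR_g=\{\min_i|T_i|>g(\max_i|T_i|)\},\qquad \pi_g(\mu_1,\mu_2)=P[CR_g],$$
$$\Gamma_{\alpha,\epsilon}=\{g\in\mathbb D:\ \alpha-\epsilon\le\pi_g(\mu,0)\le\alpha\ \text{ for all }\mu\}.$$
The *similarity defect* at level $\alpha$ is $\epsilon^*(\alpha)=\inf\{\epsilon:\Gamma_{\alpha,\epsilon}\neq\emptyset\}$.

**Theorem 1** (van Garderen and van Giersbergen, 2021, Theorem 2). *For $0<\alpha<1$, the set $\Gamma_{\alpha,0}$ is nonempty if and only if $1/\alpha$ is an integer. It then has one element.*

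Our main result measures by how much existence fails.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties. Let $0<\alpha<1$, $\rho=\operatorname{dist}(1/\alpha,\mathbb Z)>0$ and $\Lambda=(\alpha^3\rho)^{-1/2}$.*

*(i) Every $g\in\mathbb D$ satisfies*
$$\sup_\mu|\pi_g(\mu,0)-\alpha|\ \ge\ \exp\{-C\Lambda(\log\Lambda)^{5/2}\}.$$

*(ii) If $\alpha\le1/10$, there is a $g\in\mathbb D$ whose critical region contains that of the LR test and for which*
$$\alpha-\exp\{-c\Lambda(\log\Lambda)^{-4}\}\ \le\ \pi_g(\mu,0)\ \le\ \alpha\qquad\text{for all }\mu .$$

*Hence, for $\alpha\le 1/10$,*
$$c\,\Lambda(\log\Lambda)^{-4}\ \le\ \log\frac1{\epsilon^*(\alpha)}\ \le\ C\,\Lambda(\log\Lambda)^{5/2}.$$

The theorem covers two regimes at once. If $\alpha\to0$ with $\rho$ bounded away from zero, then
$$\epsilon^*(\alpha)=\exp\{-\alpha^{-3/2+o(1)}\},$$
whereas (1) is of order $\alpha^2$. If $\alpha\to1/n_0$ for a fixed integer $n_0>10$, then
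$$\epsilon^*(\alpha)=\exp\{-|\alpha-1/n_0|^{-1/2+o(1)}\}.$$
So the defect vanishes to infinite order at these levels, whereas (1) vanishes linearly. Part (i) also applies to tests that slightly over-reject.

### 2.2 The Probability Scale

Write $n=1/\alpha$, which need not be an integer. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $G=2\Phi-1$. The statistic $x_i=nG(|T_i|)$ is uniform on $[0,n]$ when $\mu_i=0$. When $\mu_i=\mu$, its density relative to the uniform law is the weakly increasing function
$$L_\mu(x)=e^{-\mu^2/2}\cosh\{\mu G^{-1}(\alpha x)\}.$$
For $0\le x<n$ define
$$h(x)=nG\big(g(G^{-1}(\alpha x))\big),\qquad h_+(x)=\big|\{y\in[0,n):h(y)<x\}\big|,\qquad f=h_+-h-1,$$
where $|\cdot|$ of a set is its Lebesgue measure. Thus $h$ is the boundary on the new scale and $h_+$ is its generalized inverse.

**Lemma 1.** $\ \pi_g(\mu,0)-\alpha=\alpha^2\int_0^nf(x)L_\mu(x)\,dx$.

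**Proof.** Given $x_1=x$, the test rejects when $h(x)<x_2\le x$, or when $x_2>x$ and $h(x_2)<x$. Up to endpoints this is the interval $(h(x),h_+(x))$. Its probability under $\mu_2=0$ is $\alpha(1+f(x))$. Now integrate over $x$. $\square$

For integer $n$ the exact boundary is $h(x)=\lfloor x\rfloor$. Its critical region consists of $n$ unit squares along the diagonal, and $f=0$ almost everywhere.

## 3 Near Similar Test Construction

When $n$ is not an integer, unit squares miss the required total length by $\rho$. The test behind (1) puts the whole mismatch into one square. We spread it over a fixed fraction of the squares, and cut small steps into their sides so that $f$ is orthogonal to polynomials of high degree, apart from a tiny term that secures the size.

The following heuristic explains the rate. Steps of size $\ell$ near a corner move an area of order $\ell^2$, so absorbing the mismatch requires $n\ell^2\approx\rho$. Features of size $\ell$ on $[0,n]$ can be hidden from polynomials of degree about $n/\ell=\Lambda$, and $L_\mu$ is exponentially close to such polynomials.

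**Proposition 1.** *There are absolute constants $c_1,\Lambda_0>0$ with the following property. Let $\alpha\le1/10$, let $0<r\le1/2$ with $\operatorname{dist}(n,\mathbb Z)\le r$, and suppose $\Lambda=(\alpha^3r)^{-1/2}\ge\Lambda_0$. Then $\Gamma_{\alpha,\epsilon}$, with $\epsilon=\exp\{-c_1\Lambda(\log\Lambda)^{-4}\}$, contains a step function whose critical region contains that of the LR test. If $n$ is an integer, this step function can be chosen so that $h$ is at Lévy distance at least $c_1\sqrt{\alpha r}/\log\Lambda$ from $\lfloor\cdot\rfloor$.*

The Lévy distance is recalled in Section 4, and the proof is in Appendix C. Taking $r=\rho$ gives Theorem 2(ii) for $\Lambda\ge\Lambda_0$. For $\Lambda<\Lambda_0$ the LR test itself satisfies (ii) when $c$ is small enough.

### 3.1 Power

The defect also governs worst-case power. Let $\pi^*(\alpha)$ be the supremum of $\inf_{\mu_1\mu_2\ne0}\pi_g(\mu_1,\mu_2)$ over all $g\in\mathbb D$ of level $\alpha$.

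**Corollary 1.** *We have $\epsilon^*(\alpha)\le\alpha-\pi^*(\alpha)\le2\epsilon^*(\alpha)$. So the least possible bias of a monotone boundary test has the rate in Theorem 2.*

**Proof.** The first inequality follows from continuity of $\pi_g$. For the second, take $g\in\Gamma_{\alpha,\epsilon}$ with $\epsilon<\alpha$, and condition on rejection under $\mu_1=\mu_2=0$. Given $x_1$, the variable $x_2$ is uniform on $(h(x_1),h_+(x_1))$, and both endpoints increase with $x_1$. Hence $E[L_{\mu_2}(x_2)\mid x_1]$ is increasing in $x_1$ and has nonnegative covariance with $L_{\mu_1}(x_1)$. This says
$$\pi_g(\mu_1,\mu_2)\,\pi_g(0,0)\ge\pi_g(\mu_1,0)\,\pi_g(0,\mu_2).$$
The power is therefore at least $(\alpha-\epsilon)^2/\alpha\ge\alpha-2\epsilon$. $\square$

## 4 Limits to Near Similarity

Extend $h$ to the real line by exact staircases:
$$h(x)=\lfloor x\rfloor\quad(x<0),\qquad h(x)=n+\lfloor x-n\rfloor\quad(x\ge n).$$
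Extend $h_+$ as its generalized inverse. Then $f=h_+-h-1$ vanishes almost everywhere outside $[0,n]$. Let $H,H_+,F$ be the integrals from $0$ of $h,h_+,f$. The function $H$ is convex with minimum $H(0)=0$, so
$$H_+=H^*,\qquad H_+(x)=H(x)+x+F(x),\tag{2}$$
where $A^*(p)=\sup_x\{px-A(x)\}$ is the convex conjugate. Near similarity forces local averages of $F$ to be small.

**Proposition 2.** *There is an absolute constant $C_1$ with the following property. Let $0<\alpha<1$, $0<\ell\le1/8$ and $\lambda=n/\ell$. Suppose that*
$$\sup_\mu|\pi_g(\mu,0)-\alpha|\le\exp\{-C_1\lambda(\log\lambda)^{5/2}\}.$$
*Then $|F(n)|\le\ell^2$, and $\sup_x|K*F(x)|\le50\ell^2$ for some even probability density $K$ supported in $[-\ell,\ell]$.*

Appendix B proves this and then shows that the position of the staircase can drift by only $O(\ell^2)$ per unit length. The two extensions of $h$ are out of step by $\rho$, which yields Theorem 2(i).

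The same propositions settle how stable uniqueness is. The Lévy distance between weakly increasing functions on $\mathbb R$ is
$$d(h_1,h_2)=\inf\{\eta>0:\ h_1(x-\eta)-\eta\le h_2(x)\le h_1(x+\eta)+\eta\ \text{ for all }x\}.$$

**Theorem 3.** *Fix an integer $n\ge10$ and let $\alpha=1/n$. There are $c_n,C_n>0$ such that, for all small $\epsilon>0$ and $s=\log(1/\epsilon)$,*
$$\frac{c_n}{s(\log s)^5}\ \le\ \sup_{g\in\Gamma_{\alpha,\epsilon}}d(h,\lfloor\cdot\rfloor)\ \le\ \frac{C_n(\log s)^{5/2}}{s}.$$
*The upper bound holds for every integer $n\ge2$.*

Letting $\epsilon\to0$ recovers the uniqueness in Theorem 1. The lower bound shows that even a very small tolerance leaves considerable freedom in the shape of the boundary.

## 5 Conclusion

The condition that $1/\alpha$ be an integer is necessary for exact similarity of a monotone boundary, but violating it costs only $\exp\{-(\alpha^3\rho)^{-1/2+o(1)}\}$ as $\alpha^3\rho\to0$ with $\alpha\le0.1$. The same rate gives the least possible bias. At integer $1/\alpha\ge10$, near similarity determines the boundary only to logarithmic accuracy.

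These results are benchmarks rather than a procedure for applied work. The constants are not optimized, and the boundary comes from a fixed point theorem. Like the exact test, it rejects in a square at the origin, so the criticism of Perlman and Wu (1999) applies to it. We have not determined the exact powers of the logarithms, nor an analogue of Theorem 2(ii) for $\alpha>1/10$.

## Appendix A: Classical Results

Let $P$ be a polynomial of degree at most $N$ with $|P|\le1$ on $[-1,1]$. For (A1)–(A3) see DeVore and Lorentz (1993) and Trefethen (2013, Theorem 8.2). We rescale them to other intervals as needed.

**(A1)** Markov's inequality: $|P'|\le N^2$ on $[-1,1]$.

**(A2)** Bernstein's growth bound: $|P(\cos(u+iv))|\le e^{N|v|}$ for real $u,v$. In particular, $|P(w)|\le3^N$ on the unit circle, $|P(w)|\le(2|w|)^N$ for real $|w|\ge1$, and $|P(w)|\le e^{N\sqrt{2\eta}}$ for real $|w|\le1+\eta$.

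**(A3)** Let a function be real on $[-1,1]$, and analytic and bounded by $M$ in the ellipse $\{\cos(u+iv):|v|<v_0\}$. Then on $[-1,1]$ it is within $2Me^{-Nv_0}/v_0$ of a real polynomial of degree at most $N$.

**(A4)** Kakutani (1941): a correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point.

Below, $C$ denotes absolute constants that may change between occurrences.

## Appendix B: Proof of Theorem 2(i)

### B.1 Proof of Proposition 2

Let $\epsilon=\exp\{-C_1\lambda(\log\lambda)^{5/2}\}$. Since $\lambda\ge8n$, we have $\epsilon\le\min(\alpha/2,\lambda^{-2})$ for large $C_1$. Lemma 1 at $\mu=0$ gives $|F(n)|\le n^2\epsilon\le\ell^2$. Put $\tilde f(t)=\alpha f(nG(|t|))$, so that
$$\pi_g(\mu,0)-\alpha=\int\tilde f(t)\phi(t-\mu)\,dt .$$

**1. The tail has one sign.** As $|t|\to\infty$, $\tilde f(t)$ tends to $\tilde f_\infty=1-\alpha-\alpha h(n-)$. Letting $\mu\to\infty$ shows $|\tilde f_\infty|\le\epsilon$, so $\alpha h(n-)\le1-\alpha/2$.

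Let $z=\sqrt{2\log(2n)}>1$. For $|t|>z$, the point $x=nG(|t|)$ exceeds $h(n-)$, because $1-G(z)\le e^{-z^2/2}=\alpha/2$. There $h_+(x)=n$, so $\tilde f(t)\ge\tilde f_\infty\ge-\epsilon$. Thus $f_1=\tilde f+\epsilon$ satisfies $|f_1|\le1$, and $f_1\ge0$ outside $[-z,z]$.

**2. Moments.** The entire function $D(\mu)=\int f_1(t)\phi(t-\mu)\,dt$ satisfies $|D(\mu)|\le e^{(\operatorname{Im}\mu)^2/2}$ everywhere and $|D|\le2\epsilon$ on $\mathbb R$. Hadamard's three lines theorem on the strips $0\le\pm\operatorname{Im}\mu\le2$ gives $|D|\le e\sqrt{2\epsilon}$ for $|\operatorname{Im}\mu|\le1$. Cauchy's estimate for $e^{\mu^2/2}D(\mu)=\int f_1e^{\mu t}\phi\,dt$ on the unit circle then gives
$$\Big|\int f_1(t)t^j\phi(t)\,dt\Big|\le7\,j!\sqrt\epsilon\qquad(j\ge0).\tag{3}$$

**3. Polynomial approximation.** Let $k=\lceil3\log\lambda\rceil$. Let $K$ be the density of a sum of $k$ independent uniform variables on $[-\ell/k,\ell/k]$, and let $\psi$ be its distribution function. Then
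$$\psi(y)=\frac12+\frac1\pi\int_0^\infty\hat K(\xi)\frac{\sin\xi y}{\xi}\,d\xi,\qquad|\hat K(\xi)|\le\min\{1,(k/(\ell\xi))^k\}.$$
Truncating the integral at $\Omega=ek/\ell$ changes $\psi$ by at most $e^{-k}/(\pi k)$ on $\mathbb R$. The truncated function is entire and bounded by $\frac12+\Omega|y|e^{\Omega|\operatorname{Im}y|}$.

Fix $x_0\in[\ell,n+\ell]$ and set
$$\Psi(t)=\psi(x_0-nG(|t|))=\psi(x_0-nG(t))+\psi(x_0+nG(t))-1 .$$
The second equality holds because $\psi=1$ on $[\ell,\infty)$.

Let $Z=4z$. The ellipse $\{Z\cos(u+iv):|v|<1/Z\}$ lies in the strip $|\operatorname{Im}t|\le1.02$, where $|G(t)-G(\operatorname{Re}t)|\le2$. On this ellipse the truncated version of the last expression for $\Psi$ is therefore bounded by $e^{Ck\lambda}$. Also $Z\le C\sqrt{\log\lambda}$. By (A3) there is an even integer $N$ with
$$2\lambda\le N\le C\lambda(\log\lambda)^{3/2}$$
and a polynomial $P$ of degree at most $N$ such that $|\Psi-P|\le2\lambda^{-3}$ on $[-Z,Z]$.

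**4. Averages of $F$ away from the origin.** We have $|P|\le2$ on $[-Z,Z]$. By (A2), the coefficients of $P$ are at most $2\cdot3^N$ in absolute value, and $|P(t)|+1\le3\cdot2^{-N}(t/z)^N$ for $|t|\ge Z$. Step 1 and (3) give
$$\int_{|t|>Z}f_1(t)(t/z)^N\phi(t)\,dt\le\int_{|t|>z}f_1(t)(t/z)^N\phi(t)\,dt\le1+7N!\sqrt\epsilon .$$
Write $\Psi=P+(\Psi-P)$. Use (3) for the first term, and treat $|t|\le Z$ and $|t|>Z$ separately for the second. This gives
$$\Big|\int\tilde f\,\Psi\phi\,dt\Big|\le\epsilon+2\lambda^{-3}+3\cdot2^{-N}+C\,3^N(N+1)!\sqrt\epsilon\le\lambda^{-2}$$
when $C_1$ is large. Since
$$K*F(x_0)=\int_0^nf(x)\psi(x_0-x)\,dx=n^2\int\tilde f\,\Psi\phi\,dt,$$
we obtain $|K*F(x_0)|\le\ell^2$. For $x_0>n+\ell$ this also holds, because then $K*F(x_0)=F(n)$.

**5. Averages near the origin.** By (2), $A=F+H$ is convex with $A(0)=0$. Moreover $0\le H(x)\le x^2/2$ for $x\ge0$. Hence $-\ell^2\le K*A\le42\ell^2$ on $[\ell,8\ell]$. Jensen's inequality and convexity give $A\le42\ell^2$ on $[0,8\ell]$.

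For $x\in[0,2\ell]$ and $y\in[2\ell,4\ell]$ we have $A(x)\ge2A(y)-A(2y-x)$. Averaging over $y$ with density $K(y-3\ell)$ gives $A(x)\ge-44\ell^2$. So $|F|\le46\ell^2$ on $[0,2\ell]$. As $F=0$ on $(-\infty,0]$, the required bound follows for $x_0<\ell$. $\square$

### B.2 A Comparison Lemma

Primes on convex functions denote right derivatives.

**Lemma 2.** *Let $K$ be an even probability density supported in $[-\ell,\ell]$, and let $A_1,A_2$ be finite convex functions on $\mathbb R$.*

*(a) If $|K*A_1-K*A_2|\le50\ell^2$, then $A_1'(x)\le A_2'(x+3\ell)+100\ell$ for all $x$. The same holds with the indices exchanged.*

*(b) Suppose that the conjugates are finite and $|K*A_1^*-K*A_2^*|\le50\ell^2$. Let $B$ be a quadratic with $B''=1/2$ such that both functions $K*A_i-B$ attain their minima. Then these minima differ by at most $310\ell^2$.*

**Proof.** (a) By convexity,
$$A_1'(x)\le\frac{K*A_1(x+2\ell)-K*A_1(x+\ell)}{\ell}\le\frac{K*A_2(x+2\ell)-K*A_2(x+\ell)}{\ell}+100\ell\le A_2'(x+3\ell)+100\ell .$$

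(b) Let $x_0$ minimize $K*A_2-B$ and put $p_0=B'(x_0)$. Then
$$K*A_2(x_0+y)\ge K*A_2(x_0)+p_0y+y^2/4\quad\text{for all }y.$$
Taking $y=\pm28\ell$ and using convexity gives
$$A_2'(x_0+29\ell)\ge p_0+7\ell,\qquad A_2'(x_0-29\ell)\le p_0-7\ell .$$
Let $\xi_i=(A_i^*)'$, the generalized inverse of $A_i'$. It follows that $|\xi_2(p)-x_0|\le29\ell$ for $|p-p_0|\le6\ell$. Part (a), applied to the conjugates, and monotonicity of $\xi_1$ give
$$\xi_1(p)\le x_0+129\ell\quad(p\le p_0+3\ell),\qquad\xi_1(p)\ge x_0-129\ell\quad(p\ge p_0-3\ell).\tag{4}$$

Fix $x$ with $|x-x_0|\le\ell$ and let $p=A_1'(x)$. The concave function $q\mapsto qx-A_1^*(q)$ has slope $x-\xi_1(q)$ and attains its maximum $A_1(x)$ at $q=p$. Let $I=(p-2\ell,p)$ if $p\ge p_0$, and $I=(p,p+2\ell)$ otherwise. By (4), the slope is at most $130\ell$ in absolute value on $I$. So the function is at least $A_1(x)-260\ell^2$ there.

Average with $K$ centred at the midpoint $\bar p$ of $I$:
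$$A_1(x)-260\ell^2\le\bar px-K*A_1^*(\bar p)\le\bar px-K*A_2^*(\bar p)+50\ell^2\le A_2(x)+50\ell^2 .$$
The last step is Young's inequality. Averaging over $x$ gives $K*A_1(x_0)\le K*A_2(x_0)+310\ell^2$. Exchanging the indices completes the proof. $\square$

### B.3 Completion of the Proof

Take $\ell=\sqrt{\alpha\rho}/300$, so that $\lambda=300\Lambda$. We show that the hypothesis of Proposition 2 is impossible. Since $\Lambda\ge\sqrt2$, this proves Theorem 2(i). Suppose the hypothesis holds.

**1. The two ends.** Put $V(x)=H(x)-(x^2-x)/2$ and $V_0(x)=\{x\}(1-\{x\})/2$, where $\{x\}$ is the fractional part. The extension of $h$ gives
$$V(x)=V_0(x)\quad(x\le0),\qquad V(x)=V(n)+V_0(x-n)\quad(x\ge n).$$
Since $n$ is a subgradient of $H$ at $n$, we have $H(n)+H_+(n)=n^2$. By (2), $V(n)=-F(n)/2$, so $|V(n)|\le\ell^2/2$. Also $|V|\le2n^2$ everywhere.

**2. A quantity that changes slowly.** Define
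$$J(v)=\min_x\{K*V(x)+(x-v)^2/4\},\qquad B_v(x)=\frac{x^2-x}{2}-\frac{(x-v)^2}{4}.$$
Up to a constant not depending on $v$, $J(v)$ equals $\min(K*H-B_v)$.

Apply Lemma 2(b) with $A_1=H$, $A_2=H_+(\cdot-1)$ and $B=B_{v+1}$. The conjugates are $H_+(p)$ and $H(p)+p$, which differ by $F(p)$. Furthermore $B_{v+1}(x+1)=B_v(x)+x$, so (2) gives
$$(K*A_2-B_{v+1})(x+1)=(K*H-B_v)(x)+K*F(x).$$
Therefore
$$|J(v+1)-J(v)|\le360\ell^2\quad\text{for all }v.\tag{5}$$

**3. The total change.** Define $J_0$ like $J$, with $V_0$ in place of $V$. It is even and has period one. All minimizers in these definitions lie within $4n$ of $v$. With $a=\lceil5n\rceil\le6n$, Step 1 gives
$$J(\tfrac12-a)=J_0(\tfrac12),\qquad J(\tfrac12+a)=V(n)+J_0(\tfrac12-\rho).$$

The function minimized in $J_0(\frac12)$ is symmetric about $\frac12$ and strictly concave on $(\ell,1-\ell)$. It therefore has a minimizer $x_0\le\ell$. Using $x_0$ as a candidate in $J_0(\frac12-\rho)$, we find
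$$J_0(\tfrac12)-J_0(\tfrac12-\rho)\ge\rho(1-\rho-2x_0)/4\ge\rho/16 .$$
Summing (5) over $2a$ steps now gives $\rho/16\le4321\,n\ell^2<\rho/20$, a contradiction. $\square$

## Appendix C: Proof of Proposition 1

All inequalities below hold once $\Lambda$ exceeds an absolute constant.

**1. Parameters.** The function $G^{-1}$ is analytic near $[0,0.6]$, and $G^{-1}(0.6)<1$. Hence $|G^{-1}|\le1$ on some fixed ellipse around this interval. By (A3) there are absolute constants $c_2,C_2>0$ such that, for every $N$ and $\mu$, some polynomial $P$ of degree at most $N$ satisfies
$$|L_\mu-P|\le C_2e^{-c_2N}e^{-\mu^2/2}\cosh\mu\quad\text{on }[0,0.6n].\tag{6}$$

Let $n_0\ge10$ be an integer nearest to $n$, and let $m=\lfloor n_0/10\rfloor$, so that $n/20\le m\le n$. Set
$$k=\lceil15\log\Lambda\rceil,\qquad\ell=k^4\sqrt{2r/m},\qquad N=\lfloor m/(8\ell)\rfloor,$$
$$\delta=\ell/k^2,\qquad b=\delta/k^3,\qquad\delta'=\Lambda^{-3},\qquad b'=\Lambda^{-6},$$
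$$\beta=4nC_2e^{-c_2N},\qquad\gamma=(n-n_0+\beta)/m .$$
From $n\le\Lambda^{2/3}$ and $\Lambda^{-2}\le\alpha r\le\Lambda^{-2/3}$ we obtain $\ell\to0$ as $\Lambda\to\infty$, and
$$\frac{\Lambda}{Ck^4}\le N\le\Lambda,\qquad\beta\le r,\qquad b'\le b\ell,\qquad|\gamma|\le\frac{2r}{m}=\frac{b\delta}{k}.\tag{7}$$

**2. Cells.** Divide $[0,n]$ into cells $\Delta_j=[\kappa_j,\kappa_{j+1}]$, $0\le j<n_0$, of widths
$$w_j=1+\gamma\quad(2m\le j<3m),\qquad w_{n_0-2}=1-\beta,\qquad w_j=1\quad\text{otherwise}.$$
Call the cells with $1\le j\le5m-2$ *movable*. Call the cells with $2m\le j<3m$, and their endpoints, *active*.

Put $\delta_j=\delta$ at active knots $\kappa_j$ and $\delta_j=\delta'$ at the others. The *core* of cell $j$ is $I_j=[\kappa_j+\delta_j,\kappa_{j+1}-\delta_{j+1}]$. We use two families of half-open intervals.

- Split the core of every movable cell into $16N^2$ equal intervals. Together these form the family $\mathcal U'$.
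- In an active cell $j$, take the two *windows* of length $\ell$ at the ends of the core, and split each into $8k^2$ intervals of length $\delta/8$. These form $\mathcal U_j$.

Let $\mathcal A$ be the polytope of vectors $\mathbf a=(a_U)$, with one coordinate for each of these intervals, such that
$$\sum_{U\in\mathcal U'}|a_U|\le b',\qquad\sum_{U\in\mathcal U_j}|a_U|\le b\quad\text{for each active }j .$$

**3. A boundary for each $\mathbf a\in\mathcal A$.** Fix a movable cell $j$. Let $q_j=\sum_Ua_U1_U$, summed over the intervals of both families in this cell. If $a_U\neq0$, the term $a_U1_U$ has one downward jump. Let $d_U$ be the step function with a single upward jump of size $|a_U|$ at that point and with $\int_{\Delta_j}d_U=0$. If $a_U=0$, put $d_U=0$.

For active $j$, let $\chi_j$ equal $-b$ to the left of $\kappa_j+\delta+\ell$, equal $b$ to the right of $\kappa_{j+1}-\delta-\ell$, and vanish in between. For other $j$ let $\chi_j=0$. Define
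$$\tau_j=\chi_j+\sum_Ud_U,\qquad\sigma_j=\tau_j+q_j-(w_j-1).$$
Set $\tau_j=\sigma_j=0$ for all indices that are not movable.

These are weakly increasing step functions on $\mathbb R$ with all jumps in $I_j$, and they depend continuously on $\mathbf a$ in the supremum norm. Write $\tau_j^\pm,\sigma_j^\pm$ for their values at $\pm\infty$. The definitions and (7) give:

- $\int_{\Delta_j}\tau_j=0$ and $\tau_j^-\le0\le\sigma_j^+$;
- in active cells, $\tau_j^-\le-b$, both functions are bounded by $4b$, and their $L^1(\Delta_j)$ norms are at most $Cb\ell$;
- in all other cells, both functions are bounded by $2b'$.

In particular $|\sigma_{j-1}|<\delta_j$ and $|\tau_j|<\delta_j$.

For $j=0,\dots,n_0-1$ in turn, join the two arcs
$$y=\kappa_j+\tau_j(x),\qquad x\in X_j=[\kappa_j+\sigma_{j-1}^+,\ \kappa_{j+1}+\sigma_j^-],$$
$$x=\kappa_{j+1}+\sigma_j(y),\qquad y\in Y_j=[\kappa_j+\tau_j^+,\ \kappa_{j+1}+\tau_{j+1}^-],$$
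filling jumps with segments. Since $I_j$ is interior to both $X_j$ and $Y_j$, consecutive arcs share endpoints. They form a monotone curve from $(0,0)$ to $(n,n)$.

The curve lies in $\{y\le x\}$. Indeed, on the first arc $y\le\kappa_j\le x$ to the left of the core, and $y<\kappa_j+\delta_j\le x$ elsewhere. The second arc is symmetric. So the curve is the completed graph of a right-continuous step function $h$, which corresponds to some $g\in\mathbb D$.

**4. The moments of $f$.** On $I_j$ we have $h=\kappa_j+\tau_j$ and $h_+=\kappa_{j+1}+\sigma_j$ almost everywhere. For almost every $x$ with $|x-\kappa_j|<\delta_j$, where $0<j<n_0$,
$$h(x)=\kappa_{j-1}+\tau_{j-1}^++|\{y\in Y_{j-1}:\kappa_j+\sigma_{j-1}(y)<x\}|,$$
$$h_+(x)=\kappa_j+\sigma_{j-1}^++|\{y\in X_j:\kappa_j+\tau_j(y)<x\}| .$$
Thus $f=f_0-\beta1_{\Delta_{n_0-2}}$, where $|f_0|\le2$ and $f_0$ is supported in
$$\mathcal I=[\kappa_1-\delta',\ \kappa_{5m-1}+\delta']\subset[0,0.6n].$$

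For a polynomial $P$ put $Q_j(\xi)=\int_0^\xi P(\kappa_j+u)\,du$. The formulas for $h$ and $h_+$ and Fubini's theorem give
$$\int f_0P=\sum_j\int q_jP+\sum_{j=1}^{5m-1}\Big\{\int_{Y_{j-1}}Q_j(\sigma_{j-1}(y))\,dy-\int_{X_j}Q_j(\tau_j(x))\,dx\Big\}.$$
Write the expression in braces as
$$P(\kappa_j)\Big(\int_{\Delta_{j-1}}\sigma_{j-1}-\int_{\Delta_j}\tau_j\Big)+R_j .$$
Let $\Pi_j=P+P(\kappa_{j+1})$, and let $j(U)$ be the cell containing $U$. For movable $j$ we have $\int_{\Delta_j}\sigma_j=\int q_j-w_j(w_j-1)$. Therefore
$$\int f_0P=\sum_Ua_U\int_U\Pi_{j(U)}+E_{\mathbf a}(P),\qquad E_{\mathbf a}(P)=\sum_jR_j-\gamma(1+\gamma)\sum_{j\text{ active}}P(\kappa_{j+1}).\tag{8}$$
The linear functional $E_{\mathbf a}$ is continuous in $\mathbf a$.

From now on $P$ is real of degree at most $N$. Put $M=\max_{\mathcal I}|P|$. By (A1), $|P'|\le N^2M$ on $\mathcal I$. For an active cell $j$, let $M_j$ be the maximum of $|P|+\delta|P'|$ within distance $\delta$ of its two endpoints.

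The remainder $R_j$ has two sources. The first is $|Q_j(\xi)-P(\kappa_j)\xi|\le\frac12\xi^2\sup|P'|$. The second is the difference between the ranges $Y_{j-1},X_j$ and the cells $\Delta_{j-1},\Delta_j$. By the bounds in Step 3, at an active knot
$$|R_j|\le Cb^2(\ell\sup|P'|+\sup|P|),$$
with suprema over $|x-\kappa_j|\le\delta$. At any other knot $|R_j|\le Cb'^2N^2M$. Since $\ell=k^2\delta$ and $k^2b^2=b\delta/k$, (7) yields
$$|E_{\mathbf a}(P)|\le\frac{Cb\delta}{k}\sum_{j\text{ active}}M_j+C\Lambda^{-9}M.\tag{9}$$

**5. Two polynomial estimates.** Define
$$D_j=\max_{U\in\mathcal U_j}\Big|\int_U\Pi_j\Big|,\qquad D'=\max_{U\in\mathcal U'}\Big|\int_U\Pi_{j(U)}\Big| .$$
We claim that
$$M_j\le C(D_j/\delta+2^{-k}M),\qquad M\le128N^2D'.\tag{10}$$

The half-length of $\mathcal I$ is at least $1.4m$, and every active knot $\kappa$ is within $0.6m$ of its centre. Map $\mathcal I$ affinely onto $[-1,1]$. The complex disc of radius $8\ell\le m/N$ about $\kappa$ is mapped to points $\cos(u+iv)$ with real part at most $1/2$ in absolute value and imaginary part at most $1/(1.4N)$ in absolute value. Such points have $|\sin u|\ge\sqrt3/2$, and hence $|v|\le1/N$. By (A2), $|P|\le3M$ on this disc.

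Let $p$ be the Taylor polynomial of $P$ at $\kappa$ of degree $k$. Cauchy's estimates give
$$|P-p|+\ell|P'-p'|\le2^{-k}M,\qquad|P'|\le M/\ell\qquad\text{for }|x-\kappa|\le2\ell .\tag{11}$$

*First inequality.* Let $\kappa$ be an endpoint of the active cell $j$, and let $W$ be the window of that cell next to $\kappa$. Put $\tilde p=p+P(\kappa_{j+1})$ and $S=\max_W|\tilde p|$. By (A1), $\tilde p$ varies by at most $S/4$ on each interval of $\mathcal U_j$ in $W$. Integrating over one whose closure contains a maximum point and using (11) gives
$$S\le11D_j/\delta+2\cdot2^{-k}M .$$
Enlarge $W$ by $2\delta=2\ell/k^2$ at both ends, so that it covers $[\kappa-\delta,\kappa+\delta]$. On the enlarged interval (A2) gives $|\tilde p|\le17S$, and then (A1) gives $\delta|\tilde p'|\le34S$.

With (11), this bounds $|\Pi_j|+\delta|P'|$ near both endpoints of the cell by $C(D_j/\delta+2^{-k}M)$. Finally $P=\Pi_j-\Pi_j(\kappa_{j+1})/2$, which proves the first inequality.

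*Second inequality.* Let $S'$ be the largest value of $\max_{I_j}|\Pi_j|$ over movable $j$. By (11) at active knots, and by $|P'|\le N^2M$ at the others, $P$ varies by at most $M/100$ on each interval $[\kappa_j-\delta_j,\kappa_j+\delta_j]$ in $\mathcal I$. Hence $2|P(\kappa_{j+1})|\le S'+M/100$ for movable $j$. It follows that $M\le\frac32S'+M/50$, so $S'\ge M/2$.

The intervals of $\mathcal U'$ have lengths between $1/(32N^2)$ and $1/(8N^2)$. On one whose closure contains a point attaining $S'$, the function $\Pi_j$ therefore has constant sign and modulus at least $M/4$. This proves (10).

**6. The fixed point.** We have $m2^{-k}\le\Lambda^{-9}$ and, by (10), $b'D'\ge\Lambda^{-8}M/128$. So (9) and (10) give, for all $\mathbf a\in\mathcal A$ and all $P$,
$$|E_{\mathbf a}(P)|\le b\sum_{j\text{ active}}D_j+b'D'=\max_{\mathbf a'\in\mathcal A}\sum_Ua'_U\int_U\Pi_{j(U)}.\tag{12}$$
The functionals $P\mapsto\sum_Ua'_U\int_U\Pi_{j(U)}$, $\mathbf a'\in\mathcal A$, form a compact convex set in a finite-dimensional space. The right side of (12) is its support function. By the separating hyperplane theorem, $-E_{\mathbf a}$ belongs to this set.

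Assign to each $\mathbf a$ the set of all $\mathbf a'\in\mathcal A$ that represent $-E_{\mathbf a}$. This correspondence has nonempty convex values and a closed graph, so (A4) provides a fixed point. For that $\mathbf a$, (8) gives
$$\int f_0P=0\quad\text{for every polynomial }P\text{ of degree at most }N .$$

**7. Rejection probabilities.** By this orthogonality and (6),
$$\Big|\int f_0L_\mu\Big|\le2nC_2e^{-c_2N}e^{-\mu^2/2}\cosh\mu=\frac\beta2e^{-\mu^2/2}\cosh\mu .$$
The cell $\Delta_{n_0-2}$ has length at least $1/2$. On it $\alpha x\ge0.8$, so $G^{-1}(\alpha x)>1$. The last display is therefore at most $\beta\int_{\Delta_{n_0-2}}L_\mu$. Lemma 1 and $\int_0^nL_\mu=n$ now give
$$-2\alpha\beta\le\pi_g(\mu,0)-\alpha\le0\quad\text{for all }\mu .$$
Here $2\alpha\beta=8C_2e^{-c_2N}\le\exp\{-c_1\Lambda(\log\Lambda)^{-4}\}$ by (7), if $c_1$ is small.

On the last cell $h=n-1$, so $CR_g$ contains the LR region $\{\min_ix_i>n-1\}$.

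Finally, suppose $n$ is an integer. We have $\kappa_{2m}=2m$ and $\tau_{2m}^-\le-b$, so $h(x)\le2m-b$ for $x<2m+\delta$. Taking $x=2m+\eta$ with $\eta<b$ in the definition of $d$ shows that
$$d(h,\lfloor\cdot\rfloor)\ge b=\sqrt{2r/m}\,/k\ge c_1\sqrt{\alpha r}/\log\Lambda .\qquad\square$$

## Appendix D: Proof of Theorem 3

**1. Lower bound.** Apply Proposition 1 with $r$ chosen so that $\Lambda=Cs(\log s)^4$. For large $C$ the resulting boundary is in $\Gamma_{\alpha,\epsilon}$. Since $\sqrt{\alpha r}=n/\Lambda$, its distance from $\lfloor\cdot\rfloor$ is at least $c_ns^{-1}(\log s)^{-5}$.

**2. Upper bound.** Let $g\in\Gamma_{\alpha,\epsilon}$ and $\ell=Cn(\log s)^{5/2}/s$. For large $C$ and small $\epsilon$, Proposition 2 applies. By (2) and Lemma 2(a),
$$d(h_+,h+1)\le100\ell .$$
The Lévy distance is unchanged when both graphs are translated by the same vector or reflected in the diagonal. Reflection gives $d(h,h_+(\cdot-1))\le100\ell$, and translation gives $d(h_+(\cdot-1),h(\cdot-1)+1)\le100\ell$. Hence $d(h,h(\cdot-1)+1)\le200\ell$. Iterating,
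$$d\big(h,\ h(\cdot-n-1)+n+1\big)\le200(n+1)\ell .$$
The second function equals $\lfloor x\rfloor$ for $x<n+1$, and $h$ itself equals $\lfloor x\rfloor$ for $x\ge n$. Once $200(n+1)\ell<1$, it follows that $d(h,\lfloor\cdot\rfloor)\le200(n+1)\ell$. $\square$
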